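\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gb}{\mathrm{g}_b}
\newcommand{\hgt}{\mathrm{ht}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nz}[1]{\|#1\|_{\Z}}

\title{Retrieval and stability in fully connected $Q$-Ising neural networks over $N^{c}$ parallel steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We follow the fully connected Hebbian $Q$-Ising network at extensive load for $N^{c_0}$ parallel steps, where $c_0>0$ is a small absolute constant. The states are equidistant, the patterns are independent and use every state, and the cue is independent from site to site and correlated with one pattern. The local fields are exact and the updating rule is arbitrary. For all but countably many loads, a scalar recursion gives the smallest Hamming distance that any rule can reach in this time. A local rule with memory comes arbitrarily close to it in a bounded number of steps. Within the same time, no rule reaches a fixed point or two-cycle of non-vanishing activity whose fields have a gap around the thresholds. In particular, the stationary state given by the Maxwell construction is not approached. Both results rest on a comparison with a Gaussian network which controls the arithmetic information in the exact fields.
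\end{abstract}

\section{Introduction}

In a fully connected Hebbian network every neuron feels the echo of its own past, and this makes the parallel dynamics hard to follow. Boll\'e, Jongen and Shim \cite{BJS} treated the $Q$-Ising network at zero temperature by a recursion for the local field. They evaluated three steps and read off basins of attraction. They then imposed stationarity, solved the resulting equation by a Maxwell construction (cf.\ \cite{SF}), and recovered the replica-symmetric equations. This stationary solution has a gap in the field distribution around each threshold \cite{BS}. The recursion was later found to omit some correlations from the fourth step on \cite{BBV}.

Two questions remain. Can a longer run, or a better updating rule, retrieve a pattern that the first steps miss? And does the network approach the stationary solution?

Retrieval at small load is proved in \cite{KP,Bu}. For a bounded number of steps, approximate message passing \cite{Bo,BM} is optimal among Lipschitz first-order methods in low-rank estimation \cite{CMW,MW}. Universality in the law of the matrix entries is known for Lipschitz rules \cite{WZF}, up to a number of steps that is a small power of $\log N$ \cite{Han}. For Gaussian matrices one can follow longer runs \cite{LW} and prove lower bounds against arbitrary adaptive inputs \cite{SER,BHSW}. There are also results for low-degree polynomial algorithms: the optimality of message passing in the spiked Wigner model \cite{FJSW}, and the theorem of Huang and Sellke \cite{HS} that such algorithms miss the gapped states of the Sherrington--Kirkpatrick model.

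These results do not settle either question for the network of \cite{BJS}. Its gain function is discontinuous and its patterns lie on a lattice. Exact fields then carry arithmetic information that has no Gaussian counterpart. For example, one real input with rationally independent entries would reveal every coupling. One has to show that nothing similar can be assembled from many $Q$-valued inputs.

We show this for $N^{c_0}$ steps, with $c_0$ small, for equidistant states and patterns that use every state. No noise is added to the model. For cues that are independent from site to site, both questions then have an answer on this time scale, valid for every updating rule (Theorems \ref{t:ret} and \ref{t:gap}). The main new step is the comparison with a Gaussian network. The closest earlier idea is in \cite{GL}, where an integer sketch is enlarged in order to transfer Gaussian lower bounds to discrete Gaussian inputs of polynomially large width. Here the entries take only $Q$ values. After the comparison we use Gaussian conditioning \cite{Bo,BM} and orthogonalization as in \cite{MW}.

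Section \ref{s:mod} defines the model and states the results. Section \ref{s:gen} develops the comparison. It is applied to the Hamming distance in Section \ref{s:ham} and to stationary states in Section \ref{s:fix}. Section \ref{s:con} discusses the limits of the results.

\section{The model}\label{s:mod}

Let $Q\ge2$ and let ${\cal S}=\{-1=s_1<\dots<s_Q=1\}$ be equidistant. The network stores $p=\lfloor\alpha N\rfloor$ patterns, with $\alpha>0$ fixed. The $\xi_i^\mu\in{\cal S}$ are i.i.d.\ with mean zero and variance $A$, and every state has positive probability. The couplings and the local fields are
\[
J_{ij}=\frac1{NA}\sum_{\mu=1}^p\xi_i^\mu\xi_j^\mu\quad(i\ne j),\qquad J_{ii}=0,\qquad h(t)=J\sigma(t).
\]
The cue $\sigma(0)\in{\cal S}^N$ is correlated with the first pattern. The pairs $(\xi_i^1,\sigma_i(0))$ are independent copies of a pair $(\xi,\sigma_0)$ with $\E\,\xi\sigma_0>0$, and they are independent of the other patterns. These assumptions hold throughout.

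The \emph{standard rule} of \cite{BJS} is $\sigma_i(t+1)=\gb(h_i(t))$. Here $b>0$, and $\gb(y)$ maximizes $ys-bs^2$ over $s\in{\cal S}$, with a fixed convention at the thresholds $b(s_k+s_{k+1})$. A general \emph{rule} chooses $\sigma(t+1)\in{\cal S}^N$ as an arbitrary function of $\sigma(0)$, $h(0),\dots,h(t)$ and an independent random seed. This includes finite temperature, annealing and self-adjusting gains. A rule is \emph{local} if each neuron uses only its own cue and its own past fields. The Hamming distance and the activity are
\[
d(t)=\frac1N\sum_i(\xi_i^1-\sigma_i(t))^2,\qquad a(t)=\frac1N\sum_i\sigma_i(t)^2 .
\]

The results involve a one-site problem. Let $\zeta=\xi/\sqrt A$ and $Y_\gamma=\gamma\zeta+\beta(\gamma)$, where $\beta$ is an independent Brownian motion. Put
\begin{gather*}
\varphi_\gamma(\sigma_0,Y_\gamma)=(1+\gamma)\E[\zeta\mid\sigma_0,Y_\gamma]-Y_\gamma,\qquad \Psi(\gamma)=\E\,\varphi_\gamma^2,\\
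d_*(\gamma)=\E\min_{s\in{\cal S}}\E[(\xi-s)^2\mid\sigma_0,Y_\gamma].
\end{gather*}
Expanding the square gives
\begin{equation}\label{e:psi}
\Psi(\gamma)=(1+\gamma)\bigl(1-(1+\gamma)\,\E\,\mathrm{Var}[\zeta\mid\sigma_0,Y_\gamma]\bigr).
\end{equation}
Both $\Psi$ and $d_*$ are continuous, $\Psi(0)>0$, and $d_*$ decreases to $d_*(\infty)=0$. The process $\varphi_\gamma=\E[\zeta-\beta(\gamma)\mid\sigma_0,(Y_{\gamma'})_{\gamma'\le\gamma}]$ is a martingale, so $\Psi$ is non-decreasing. With $\inf\emptyset=\infty$, define
\[
\gamma_-=\inf\{\gamma:\Psi(\gamma)\le\alpha\gamma\},\qquad \gamma_+=\inf\{\gamma:\Psi(\gamma)<\alpha\gamma\}.
\]
Thus $\gamma_-$ is the limit of the recursion
\begin{equation}\label{e:rec}
\bar\gamma_0=0,\qquad\bar\gamma_{t+1}=\Psi(\bar\gamma_t)/\alpha .
\end{equation}
We have $\gamma_-(\alpha)\le\gamma_+(\alpha)\le\gamma_-(\alpha')$ for $\alpha'<\alpha$. Hence $\gamma_-=\gamma_+$ for all but countably many $\alpha$.

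In both theorems $c_0>0$ is an absolute constant.

\begin{theorem}\label{t:ret}
Let $\varepsilon>0$.

(a) There is $c>0$ such that, for large $N$ and every rule, with probability at least $1-e^{-cN}$,
\[
d(t)\ge d_*(\gamma_+)-\varepsilon\qquad\text{for all }t\le N^{c_0}.
\]

(b) There are a local rule and a time $t$, both independent of $N$, such that $d(t)\le d_*(\gamma_-)+\varepsilon$ with probability tending to one.
\end{theorem}

Unless $\sigma_0$ determines $\xi$, we have $d_*(\gamma)>0$ for finite $\gamma$. There is then a sharp critical load,
\[
\alpha_c=\inf_{\gamma>0}\Psi(\gamma)/\gamma .
\]
Below it, any accuracy is reached in a bounded number of steps. Above it, the Hamming distance stays away from zero for $N^{c_0}$ steps, whatever the rule.

Call a state $s$ \emph{$\Delta$-firm} in the field $y$ if $\gb=s$ on $[y-\Delta,y+\Delta]$.

\begin{theorem}\label{t:gap}
Let $b,\Delta,a_0>0$. There are $\eta,c>0$ such that, for large $N$ and every rule, the following holds with probability at least $1-e^{-cN}$. For all $t,t'\le N^{c_0}$ with $a(t)\ge a_0$, there are at least $\eta N$ sites $i$ at which $\sigma_i(t')$ is not $\Delta$-firm in $h_i(t)$ or $\sigma_i(t)$ is not $\Delta$-firm in $h_i(t')$.
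\end{theorem}

The case $t'=t$ concerns fixed points, and $t'=t+1$ concerns two-cycles.

\section{General dynamical scheme}\label{s:gen}

The idea is to set aside a vanishing fraction of the neurons and of the patterns. Their histories can be guessed in advance at a cost $e^{o(N)}$. Once these histories are fixed, the entries set aside act on the rest of the network as independent noise with a fixed law. We show that this noise hides the lattice structure, after which the remaining entries can be replaced by Gaussian ones.

Fix the seed of the rule and put $T=\lfloor N^{c_0}\rfloor$. We use the scales
\[
D=N^{c_0},\qquad L_1=D^{C_0},\qquad L_2=L_1^{C_0},\qquad L_3=L_2^{C_0},\qquad N=L_3^{C_0},
\]
where $C_0$ is a large absolute constant and $c_0=C_0^{-4}$. Exponents written $O(1)$ are absolute and do not depend on $C_0$. Constants $c,C$ may depend on the model and on the parameters of the statement, and all estimates are uniform in the rule. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\nz{v}$ for the Euclidean distance from $v$ to the nearest integer vector.

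Write $\xi_i^\mu=-1+2n_i^\mu/(Q-1)$ with $n_i^\mu\in\{0,\dots,Q-1\}$. Let $\bar n$ and $\varsigma^2$ be the mean and variance of $n_i^\mu$. The $N\times p$ matrix $\Xi=(n-\bar n)/\varsigma$ has entries $\xi_i^\mu/\sqrt A$. Its first column is also denoted $\zeta$, and its rows are $\Xi_i$. Then
\begin{equation}\label{e:field}
Nh_i(t)=(\Xi\Xi^T\sigma(t))_i-|\Xi_i|^2\sigma_i(t).
\end{equation}

\subsection{The lattice of the inputs}

If the span of the inputs passes very close to a further integer vector, the exact fields may reveal the response to that vector too. We therefore add such vectors to the inputs, and we remove the few sites on which the span is concentrated.

\begin{lemma}\label{l:lat}
Let $x_0,\dots,x_T\in\Z^N$ have entries bounded by $Q$. There are a set $I$ of sites with $N-|I|\le L_2^2$, integers $\nu(0)\le\dots\le\nu(T)=\nu\le D^3$, and vectors $k_1,\dots,k_\nu\in\Z^I$ with entries bounded by $\exp(D^{O(1)})$, such that:
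\begin{itemize}
\item[(a)] The restriction of $x_t$ to $I$ lies in the span of $k_1,\dots,k_{\nu(t)}$. These vectors can be computed from $x_0,\dots,x_t$, the set $I$ and a string of $D^{O(1)}$ bits, which is the same for all $t$.
\item[(b)] Every $v$ in the span of the $k_j$ satisfies $v_i^2\le|v|^2/L_2$ for all $i$.
\item[(c)] Each $k_j$ is at distance at least $3L_1$ from the span of its predecessors.
\item[(d)] If $v$ is in the span of $k_1,\dots,k_j$ and $\nz v\le L_1$, then $v$ is within $2L_1$ of $\Z k_1+\dots+\Z k_j$.
\end{itemize}
\end{lemma}

\begin{proof}
For a rational subspace $V\subset\R^I$ let $\hgt(V)\ge1$ be the covolume of $V\cap\Z^I$ in $V$. For an integer vector $k\notin V$,
\begin{equation}\label{e:ht}
\hgt(V+\R k)\le\hgt(V)\,\dist(k,V).
\end{equation}
Let $\lambda_i=\max_{v\in V}v_i^2/|v|^2$. Deleting the coordinate $i$ has the same effect on the height as adding the $i$th unit vector. So it multiplies the height by at most $\sqrt{1-\lambda_i}$ if $\lambda_i<1$. If $\lambda_i=1$ it preserves the height and lowers the dimension.

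Start with all sites and $V_t=\mathrm{span}(x_0,\dots,x_t)$. Put $r=L_1^2$. As long as possible, make the first available move in the following list.
\begin{enumerate}
\item Delete a site with $\lambda_i>1/L_2$ for $V_T$.
\item If some $v\in V_T$ has between $1$ and $L_2/2$ non-integer entries, delete those sites.
\item Suppose that $v\in V_t$, $\nz v\le r$, and the rounding $k$ of $v$ differs from every vector of $V_t$ at more than $L_2/2$ sites. Add $k$ to $V_t,\dots,V_T$.
\end{enumerate}

To count the moves of type 3, draw $N_0=\lceil8D^3N/L_2\rceil$ independent uniform sites. Let $\Omega$ be the set of those that lie in $I$, and put
\[
\Phi=\sum_{t\le T}\E\log\hgt(V_t|_\Omega)\ge0 .
\]
Initially $\Phi\le(T+1)^2\log(Q\sqrt N)$, and deletions do not increase $\Phi$. Consider a move of type 3 made while $\dim V_T\le D^3$. The vectors of $V_t$ that agree with $k$ at the sites drawn so far form an affine space. While it is non-empty, each draw makes it strictly smaller with probability at least $L_2/2N$. By Markov's inequality, $k|_\Omega\notin V_t|_\Omega$ with probability at least $1/2$. The quantity $x=|(k-v)|_\Omega|$ has $\E x^2\le N_0r^2/N$. Since $\log x\le ex-1$, (\ref{e:ht}) shows that $\Phi$ changes by at most
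\[
-\tfrac12+e(T+1)(N_0r^2/N)^{1/2}\le-\tfrac14 .
\]
So there are $O(D^2\log N)$ such moves, and the dimension indeed stays below $D^3$.

The initial value of $\log\hgt(V_T)$ and all its increases add up to at most $D^4$. A move of type 1 lowers it by at least $1/2L_2$, or lowers the dimension. A move of type 2 is injective on $V_T$, because no move of type 1 is available. It enlarges the integer lattice by an index of at least 2, so it at least halves the height. The process therefore stops, and at most $CD^4L_2\le L_2^2$ sites are deleted.

At the end (b) holds. Let $\Lambda_t=V_t\cap\Z^I$, and let $v\in V_t$ have $\nz v\le r$. Its rounding agrees with some $v'\in V_t$ outside at most $L_2/2$ sites. Since no move of type 2 is available, $v'\in\Lambda_t$. By (b) those sites carry at most half of $|v-v'|^2$. Hence
\begin{equation}\label{e:sat}
\dist(v,\Lambda_t)\le\sqrt2\,\nz v\qquad(v\in V_t,\ \nz v\le r).
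\end{equation}
By (\ref{e:sat}), a vector of $\Lambda_t$ within $r$ of $V_{t-1}$ is within $3r$ of $\Lambda_{t-1}$ (here $V_{-1}=0$). It then lies in $\Lambda_{t-1}$, because by (b) non-zero vectors of $\Lambda_T$ have length at least $\sqrt{L_2}$. So the projection of $\Lambda_t$ orthogonal to $V_{t-1}$ has minimal length above $r$.

A lattice of rank $m$ and minimal length above $r$ has a basis with Gram--Schmidt lengths at least $r/m$ \cite{LLS}. Indeed, Minkowski's theorem for the lattice and for its dual shows that a shortest dual vector has length at most $m/r$, and one continues in the sublattice orthogonal to it. Lifting these bases for $t=0,\dots,T$ gives $k_1,\dots,k_\nu$ and (c). Then (d) follows from (\ref{e:sat}) and (c). The Gram--Schmidt lengths have product at most $e^{D^4}$, so reducing each $k_j$ modulo its predecessors bounds the entries.

In a move of type 3 we may take the coefficients of $v$ in the current generators of $V_t$ to lie in $[0,1)$, and we may round at all $N$ sites. The generators then have entries at most $2^{D^3}Q$. The possible roundings correspond to faces of an arrangement of $\exp(D^{O(1)})$ hyperplanes in dimension at most $D^3$. So each move is specified by $D^{O(1)}$ bits, and (a) follows.
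\end{proof}

\subsection{A local limit bound}

Let $m\le M$ and $M\to\infty$. On $\R^m$ put $H(z)=M^6(\sqrt{1+|z|^2/M^6}-1)$, and let $\psi$ be the probability density proportional to $e^{-H}$. Then $|\nabla H|\le M^3$, and the second and third derivatives of $H$ are bounded. We have
\[
\tfrac12|z|^2-\tfrac18|z|^4M^{-6}\le H(z)\le\tfrac12|z|^2,\qquad H(z)\ge0.4\min(|z|^2,M^3|z|).
\]
Splitting the integrals at $|z|=M$ gives
\begin{equation}\label{e:norm}
\int e^{-H}=(1+o(1))(2\pi)^{m/2},\qquad\int e^{|z|}\psi\le e^{CM}.
\end{equation}
For a lower triangular matrix $\Gamma$ with positive diagonal, put $\psi_\Gamma(x)=\psi(\Gamma^{-1}x)/\det\Gamma$. Let $[x]_\Gamma$ be the unique $y\in\Z^m$ such that $\Gamma_{jj}(\Gamma^{-1}(x-y))_j\in[-\frac12,\frac12)$ for all $j$. This is nearest-plane rounding \cite{Ba}. It is causal: $y_j$ is the integer nearest to $x_j$ plus a function of $x_1,\dots,x_{j-1}$.

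\begin{lemma}\label{l:llt}
Let $Z_l\in\Z^m$ be independent, with independent copies $Z_l'$. Let their sum have mean $\bar Z$ and covariance $\Gamma\Gamma^T$. Suppose that, for some $\kappa$ and $r$ with $\kappa(M^9+Mr)\to0$,
\begin{itemize}
\item[(i)] $|\Gamma^{-1}(Z_l-\E Z_l)|\le\kappa$ for all $l$, and $\Gamma_{jj}\ge M^4$ for all $j$;
\item[(ii)] every $\theta\in\R^m$ satisfies $\min_{k\in\Z^m}|\Gamma^T(\theta-k)|\le r$ or $\sum_l\E\nz{\theta\cdot(Z_l-Z'_l)}^2\ge M+\log\det\Gamma$.
\end{itemize}
Let $z$ have density $\psi$. Then, uniformly in $y\in\Z^m$ and $x\in\R^m$,
\[
\PP\Bigl(\sum_lZ_l=y\Bigr)\le(1+o(1))\,\psi_\Gamma(y-\bar Z),\qquad
\psi_\Gamma(y-x)\le(1+o(1))\,\PP([x+\Gamma z]_\Gamma=y).
\]
\end{lemma}

\begin{proof}
Let $w=\Gamma^{-1}(y-\bar Z)$ and $\tau=\nabla H(w)$. Direct substitution gives $\tau\cdot w-|\tau|^2/2\ge H(w)$. Tilt each $Z_l$ by $\exp(\tau\cdot\Gamma^{-1}(Z_l-\E Z_l))$. This changes its probabilities by factors between $e^{-2\kappa M^3}$ and $e^{2\kappa M^3}$. The product of the normalizing constants is at most $\exp(|\tau|^2/2+C\kappa M^9)$. If $\phi_l$ are the tilted characteristic functions, Fourier inversion gives
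\[
\PP\Bigl(\sum_lZ_l=y\Bigr)\le e^{-H(w)+o(1)}\int_{\R^m/\Z^m}\prod_l|\phi_l(2\pi\theta)|\,d\theta .
\]
Now $1-|\phi_l(2\pi\theta)|^2$ is the tilted mean of $1-\cos2\pi\theta\cdot(Z_l-Z_l')$. Where $|\Gamma^T\theta|\le r$, the product is therefore at most $\exp(-2\pi^2(1-o(1/M))|\Gamma^T\theta|^2)$. This region contributes at most $(1+o(1))(2\pi)^{-m/2}/\det\Gamma$. On the rest of the torus, (ii) and $1-\cos2\pi u\ge8\nz u^2$ bound the product by $e^{-2M}/\det\Gamma$. With (\ref{e:norm}) this proves the first bound.

The set of $z$ with $[x+\Gamma z]_\Gamma=y$ is a box around $\Gamma^{-1}(y-x)$. Its volume is $1/\det\Gamma$ and its diameter is at most $M^{-7/2}$, so $H$ varies by $o(1)$ on it. This proves the second bound.
\end{proof}

\subsection{Comparison with a Gaussian network}

Apply Lemma \ref{l:lat} to $x_t=(Q-1)\sigma(t)$, and extend the $k_j$ by zero. The \emph{probes} are the following vectors of $\Z^p$, in this order:
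\[
\one,\qquad\text{the rows }n_i\ (i\notin I),\qquad n^Tk_1,\dots,n^Tk_\nu .
\]
The first $\nu'=1+N-|I|$ probes are called initial and are numbered $1-\nu',\dots,0$. The \emph{reply} to a probe $u$ is $nu$. For $Q\ge3$ we also keep the numbers $\sum_\mu q(n_i^\mu)$, where $q(n)=n(n-1)/2$. For $Q=2$ every mention of $q$ is to be omitted. By (\ref{e:field}), $h(t)$ can be computed from these numbers, the probes up to $\nu(t)$ and their replies.

Let $R^{(j)}$ be the matrix whose columns are the probes up to $j$, with the row $\mu=1$ deleted. Fix a small constant $c_*>0$. Call $R^{(j)}$ \emph{spread} if there is an upper triangular $B$, with diagonal entries $1/\ell_l$ and $1\le \ell_l\le e^{L_1}$, such that $F=R^{(j)}B$ has two properties:
\begin{itemize}
\item[(S1)] If $|a_l|\le \ell_l/2$ for all $l$ and $|a|\ge N^{-1/4}$, then at least $c_*p$ entries of $Fa$ are at distance at least $c_*\min(1,|a|)$ from $\Z$.
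\item[(S2)] At most $3(j+1)p/L_3$ rows of $F$ are longer than $L_3^2$.
\end{itemize}
Modulo integer vectors, every real vector equals $Ba$ for some $a$ with $|a_l|\le \ell_l/2$.

Let $\cal E$ be an event. Suppose that each sample in $\cal E$ comes with an index $1\le j\le\nu+1$ such that $R^{(j-1)}$ is spread. We stop the run when the probe $j$ has been formed, before its reply. The value $j=\nu+1$ stands for the complete run.

\paragraph{The neurons and patterns set aside.} There is a set $S\subset I$ with $|S|\le2N/L_1$ such that all $v$ in the span of the $k_l$ satisfy
\begin{equation}\label{e:mask}
\tfrac12|v|^2\le L_1|v_S|^2\le2|v|^2,\qquad\nz{v}>L_1\ \Rightarrow\ \nz{v_S}^2\ge L_1/4 .
\end{equation}
To see this, select each site with probability $1/L_1$. By Chernoff's bound and Lemma \ref{l:lat}(b), a fixed $v$ satisfies (\ref{e:mask}), with room to spare, except with probability $e^{-cL_1}$. Nets of size $\exp(D^{O(1)})$ in the unit sphere and in the coefficient torus give the claim.

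Let $F$ belong to $R^{(j-1)}$, and let $P_2$ be the set of its long rows. In the same way there is a set $P_1$ of at most $2p/L_3$ other rows on which (S1) holds with $c_*p/4L_3$ entries and half the distance. Here the net has size $\exp(L_2^{O(1)})$ and each point fails with probability $e^{-cN/L_3}$. Put $I_0=I\setminus S$ and $P_0=\{2,\dots,p\}\setminus(P_1\cup P_2)$.

\paragraph{Advice and record.} The \emph{advice} $\mathfrak a$ of a sample consists of:
\begin{itemize}
\item $j$, $\nu$, the sets $I,S,P_1,P_2$, and the string of Lemma \ref{l:lat};
\item the entries of the $k_l$ in $S$, and their Gram matrix on $I_0$;
\item $n_i^1$ and $h_i(0),\dots,h_i(T)$ for $i\notin I_0$;
\item the coordinates of the probes outside $P_0$.
\end{itemize}
It takes $D^{O(1)}N/L_1+L_2^{O(1)}N/L_3=o(N)$ bits. The \emph{side data} are the cue, the first pattern, the rows $n_i$ with $i\notin I$, and the block $I_0\times P_2$ of $n$.

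Let $K_i$ collect the $i$th entries of the $k_l$ with $l\le j$. Let $R_\mu$ collect the $\mu$th coordinates of the probes before $j$. The \emph{record} consists of the integer vectors
\begin{align}
X_\mu&=\sum_{i\in I_0}n_i^\mu K_i+\sum_{i\in S}n_i^\mu K_i,&&\mu\in P_0,\label{e:col}\\
X_i'&=\sum_{\mu\notin P_1}\bigl(q(n_i^\mu),n_i^\mu R_\mu\bigr)+\sum_{\mu\in P_1}\bigl(q(n_i^\mu),n_i^\mu R_\mu\bigr),&&i\in I_0 .\label{e:row}
\end{align}
Given the advice, the run can be reconstructed causally, without using the first pattern on $I_0$. Indeed, $k_l$ is computed from the earlier part of the record. The $l$th coordinates of the $X_\mu$ give the probe $l$, and the corresponding coordinates of the $X_i'$ give its reply. Let ${\cal L}_{\mathfrak a}$ be the set of pairs (side data, record) arising from samples in $\cal E$ with advice $\mathfrak a$. We call these pairs \emph{listed}.

The advice fixes the coefficients of the last sums in (\ref{e:col}) and (\ref{e:row}). For fixed coefficients, let $\Gamma$ and $\Gamma'$ be the Cholesky factors of their covariances. Both sums satisfy Lemma \ref{l:llt}.

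For (\ref{e:col}) take $M=D^3$, $\kappa=C\sqrt{L_1/L_2}$ and $r=CL_1$. The hypotheses follow from (\ref{e:mask}) and Lemma \ref{l:lat}(b)--(d), since two copies of $n_i^\mu$ differ by $1$ with positive probability.

For (\ref{e:row}) take $M=L_2^3$. In the coordinates $(q,nF_\mu)$ the covariance has eigenvalues between $cN/L_3$ and $CNL_3^4$; the lower bound is (S1) on $P_1$ with $|a|=1/2$. Returning to $(q,nR_\mu)$ is a lower triangular map with diagonal between $1$ and $e^{L_1}$. So (i) holds with $\kappa=L_3^3/\sqrt N$, and $\log\det\Gamma'\le L_2^{O(1)}$. For (ii), reduce $\theta$ to $(\vartheta,Ba)$ with $|\vartheta|\le1/2$ and $|a_l|\le \ell_l/2$. If $|\vartheta|,|a|<N^{-1/4}$, the first alternative holds with $r=CL_3^2N^{1/4}$. Otherwise the sum in (ii) is at least $c\sqrt N/L_3$, because the differences of $(q(n),n)$ include $(0,1)$ and $(1,1)$.

\paragraph{The Gaussian network.} For fixed $\mathfrak a$ we define a law $\PP^*_{\mathfrak a}$. The side data keep their true law. The record is generated causally from (\ref{e:col}) and (\ref{e:row}), with three changes.
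\begin{enumerate}
\item On $I_0\times P_0$, each pair $(q(n),n)$ is replaced by a Gaussian pair with the same mean and covariance. Write it as $(\varsigma'W+W',\bar n+\varsigma W)$, with $W$ standard and $W'$ independent of $W$.
\item The term $q(n_i^1)$ is replaced by $\varsigma'\zeta_i$.
\item The last sums are replaced by their means plus $\Gamma z_\mu$ and $\Gamma'z_i'$. The noises $z_\mu,z'_i$ are independent, with the densities $\psi$ just chosen. The results are rounded by $[\cdot]_\Gamma$ and $[\cdot]_{\Gamma'}$.
\end{enumerate}
If the reconstruction breaks down, the record is not listed and the run is completed arbitrarily.

\begin{proposition}\label{p:cmp}
$\PP({\cal E})\le e^{o(N)}\max_{\mathfrak a}\PP^*_{\mathfrak a}({\cal L}_{\mathfrak a})$.
\end{proposition}

\begin{proof}
Fix $\mathfrak a$ and a listed pair. This fixes all $K_i$ and $R_\mu$. We bound the probability, given the side data, that the equations (\ref{e:col}) and (\ref{e:row}) hold with these coefficients. Their last sums use disjoint entries of $n$, none of which is in the side data or in the block $I_0\times P_0$. By Lemma \ref{l:llt} the probability is at most $e^{o(N)}\E\,\Theta$, where
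\[
\Theta=\prod_{\mu\in P_0}\psi_\Gamma(X_\mu-\bar X_\mu)\prod_{i\in I_0}\psi_{\Gamma'}(X'_i-\bar X'_i).
\]
Here $\bar X_\mu$ and $\bar X_i'$ are the right sides with the last sums replaced by their means. Change 2 alters $\log\Theta$ by at most $CNL_2^9\sqrt{L_3/N}=o(N)$.

We make change 1 one entry at a time, by Lindeberg's method \cite{Ch}. For $k=1,2,3$, the derivatives of order $k$ of $\log\Theta$ in the pair at $(i,\mu)$ are bounded everywhere by $C\epsilon_{i\mu}^k$, where
\[
\epsilon_{i\mu}=D^9\sqrt{L_1\lambda_i}+L_2^9L_3^3/\sqrt N .
\]
The $\lambda_i$ are those of the span of the $k_l$, so $\lambda_i\le1/L_2$ and $\sum_i\lambda_i\le D^3$. Hence $\sum_{i,\mu}\epsilon_{i\mu}^3=o(N)$. Expand $\Theta$ to second order at the mean of the pair. At distance $x$ from the mean, $\Theta$ has changed by a factor of at most $e^{C\epsilon_{i\mu}x}$. The two laws have the same first two moments, so the ratio of the two expectations is at most $1+C\epsilon_{i\mu}^3$. The whole replacement costs $e^{o(N)}$.

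By the second bound of Lemma \ref{l:llt}, $\Theta$ is at most $e^{o(N)}$ times the conditional probability that all $[\bar X_\mu+\Gamma z_\mu]_\Gamma=X_\mu$ and all $[\bar X'_i+\Gamma'z'_i]_{\Gamma'}=X'_i$. The rounding and the reconstruction are causal. So these equations hold exactly when the Gaussian network produces the given record. Summing over the listed pairs and the $e^{o(N)}$ values of $\mathfrak a$ completes the proof.
\end{proof}

A listed pair comes from a true sample. Any identity between the side data and the record that holds on $\cal E$ may therefore be used on ${\cal L}_{\mathfrak a}$.

\subsection{The Gaussian recursion}

From now on, vectors indexed by sites are restricted to $I_0$ when we work under $\PP^*_{\mathfrak a}$. We may hand the network, from the start, the noises, the $W'$, and the columns of $W$ outside a set $\bar P\subset P_0$ that depends only on the noises. Then $W$ denotes the block $I_0\times\bar P$. It enters only through the operations $v\mapsto W^Tv$ and $(m,u)\mapsto m\zeta+Wu$. We take $\bar P=P_0$ in Section \ref{s:spr}, and $\bar P=\{\mu\in P_0:|z_\mu|\le D^4\}$ afterwards.

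Let $v_l$ be the Gram--Schmidt orthonormalization of the $k_l$ on $I_0$, with $v_l=0$ for $l\le0$. Let $u_l$ be that of the answered probes on $\bar P$. For listed records with $|\bar P|=p-o(N)$, these vectors are well defined by (\ref{e:mask}) and (S1). In other cases we continue with arbitrary new directions. Let $\Pi_l$ and $\Pi'_l$ project on the spans of the $u_k$ and of the $v_k$ with $k\le l$.

Given the past, the unexplored block of $W$ is still standard Gaussian. So the run can be generated from independent standard Gaussian vectors $f_l$ and $g_l$, each independent of its past, by
\begin{equation}\label{e:cond}
W^Tv_l=\sum_{k<l}\ip{g_k}{v_l}u_k+(1-\Pi_{l-1})f_l,\qquad
Wu_l=\sum_{k\le l}\ip{W^Tv_k}{u_l}v_k+(1-\Pi'_l)g_l .
\end{equation}

Let $\tilde v_l\in\R^I$ be the combination of $k_1,\dots,k_l$ that restricts to $v_l$. In the true network, $\Xi^T\tilde v_l$ is a combination of the probes up to $l$. Its leading coefficient is $1/\ell_l$, where $\ell_l$ is $\varsigma$ times the Gram--Schmidt length of $k_l$ on $I_0$. This number is fixed by the advice and lies in $[1,e^{L_1}]$. Under $\PP^*_{\mathfrak a}$ the same combination of probes equals, on $\bar P$,
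\begin{equation}\label{e:w}
w_l=W^Tv_l+e_l,\qquad\Bigl(\sum_le_{l,\mu}^2\Bigr)^{1/2}\le\frac{C(1+|z_\mu|)}{\sqrt{L_1}} .
\end{equation}
Here $e_l$ collects noise and rounding, and the bound comes from (\ref{e:mask}).

Let $U,V,G$ have the columns $u_l,v_l,g_l$. For each fixed $\delta>0$, outside an event of exponentially small probability,
\begin{equation}\label{e:good}
\begin{gathered}
\sum_l|\Pi_{l-1}f_l|^2+\sum_l|\Pi'_lg_l|^2\le\delta^2N,\qquad\sum_\mu|z_\mu|\le CD^3N,\\
\max_l\bigl||f_l|-\sqrt p\bigr|\le\delta\sqrt N,\qquad\|G\|\le2\sqrt N .
\end{gathered}
\end{equation}
The first sum is a $\chi^2$ variable with $o(N)$ degrees of freedom. The second bound follows from (\ref{e:norm}), and it implies $|\bar P|=p-o(N)$. The last two bounds are standard.

For the second choice of $\bar P$ we have $\sum_l|e_l|^2=o(N)$. Then (\ref{e:cond})--(\ref{e:good}) give
\begin{equation}\label{e:tri}
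\ip{u_k}{w_l}=\begin{cases}\ip{g_k}{v_l}+\ip{u_k}{e_l},&k<l,\\ \sqrt p+O(\delta\sqrt N),&k=l,\\0,&k>l,\end{cases}
\qquad\|WU-G-\sqrt p\,V\|\le C\delta\sqrt N .
\end{equation}

\subsection{The residual overlaps are spread}\label{s:spr}

The comparison up to the probe $j$ assumes only that the earlier probes are spread. We can therefore use it to establish its own hypothesis.

\begin{proposition}\label{p:spr}
If $c_*$ is small enough, then $R^{(0)},\dots,R^{(\nu)}$ are all spread with probability at least $1-e^{-cN}$.
\end{proposition}

\begin{proof}
Let $\cal E$ be the event that the first failure occurs at some $j\ge1$. We work under $\PP^*_{\mathfrak a}$ and show that, outside an exponentially unlikely event, a listed record would have $R^{(j)}$ spread. Proposition \ref{p:cmp} then bounds $\PP({\cal E})$.

Take for the initial columns of $F$ the vectors $\one$ and $n_i-\bar n\one$, with $\ell_l=1$. For $l\ge1$ take the combination of probes that equals, on $P_0$,
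\[
w_l-\Pi_{l-1}W^Tv_l=f_l+\epsilon_l,\qquad\epsilon_l=e_l-\Pi_{l-1}f_l .
\]
By (\ref{e:w}) and (\ref{e:good}), the rows of $F$ in $P_0$ have total length at most $CL_2N$. So at most $p/L_3$ of them are long. Adding $|P_1|+|P_2|$ gives (S2). The rows of the matrix $(\epsilon_l)_l$ have total length at most $C\delta N$. So all but $C\sqrt\delta N$ of them are shorter than $\sqrt\delta$; we discard the others.

It suffices to prove (S1) on an $N^{-3}$-net, which has $\exp(L_2^{O(1)})$ points. Fix a point $a$ of this net.

Suppose first that $\sum_{l\ge1}a_l^2<1$. Up to an error of at most $\sqrt\delta\min(1,|a|)$, the entries of $Fa$ are independent copies of
\[
y=a_\one+\sum_{i\notin I}a_i(n_i^\mu-\bar n)+\sum_{l\ge1}a_lf_{l,\mu}.
\]
Let $a'$ be $a$ without $a_\one$. Since $|a_i|\le1/2$, we have $|\E e^{2\pi\mathrm{i}y}|\le e^{-c|a'|^2}$, and hence $\E\nz y^2\ge c\min(1,|a'|^2)$. Also $(\E\nz y^2)^{1/2}\ge|a_\one|-C|a'|$. Thus $\E\nz y^2\ge c\min(1,|a|^2)$, while $\E\nz y^4\le C\min(1,|a|^4)$. By the Paley--Zygmund inequality, $\nz y\ge c\min(1,|a|)$ with probability at least $c$. For small $\delta$, Hoeffding's inequality gives (S1) at $a$ with exponentially small failure probability.

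Otherwise let $k\ge1$ be the largest index with $\sum_{l\ge k}a_l^2\ge1$. Condition on the past of $f_k$. The columns of $F$ before $k$ are then fixed. Because the rounding is causal, $e_k$ is fixed up to $1/2\ell_k$ in each entry, which changes $Fa$ by at most $1/4$. The $\epsilon_l$ with $l>k$ change it by at most $\sqrt\delta$. The vector $a_k\Pi_{k-1}f_k$ is within $1/100$ of one of $\exp(L_2^{O(1)})$ vectors determined by the past. For each of these, what remains is a vector of independent Gaussian entries with variance at least one. Each such entry is at distance at least $0.4$ from $\Z$ with probability above $0.19$. Hoeffding's inequality and a union bound give (S1) again.

For $j=0$ only the first case occurs and no comparison is needed. A union bound over the $e^{o(N)}$ sets $I$ finishes the proof.
\end{proof}

We may now apply Proposition \ref{p:cmp} to complete runs.

\section{Evolution of the Hamming distance}\label{s:ham}

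\subsection{The bound for arbitrary rules}

We prove Theorem \ref{t:ret}(a), assuming $\gamma_+<\infty$. Choose $\gamma'$ with $\Psi(\gamma')<\alpha\gamma'$ and $d_*(\gamma')\ge d_*(\gamma_+)-\varepsilon/2$. Let $\cal E$ be the event that $R^{(\nu)}$ is spread and the conclusion fails. We show that $\PP^*_{\mathfrak a}({\cal L}_{\mathfrak a})\le e^{-cN}$.

Let $m_l$ be the coordinate $\mu=1$ of the combination of probes that restricts to $u_l$. Put
\[
y_l=m_l\zeta+g_l,\qquad\gamma_j=\sum_{l\le j}m_l^2,\qquad Z_j=\sum_{l\le j}m_lg_l,\qquad Y_j=\gamma_j\zeta+Z_j .
\]
By (\ref{e:cond}), the network receives information on $\zeta$ only through the cue, the $y_l$ and the numbers $\ip{\zeta}{v_l}$. For a listed pair these numbers can be computed from the advice and the $k_l$. We substitute the computed values. This does not change a run that produces a listed pair.

In the modified process, $m_l$ is known to the network before $y_l$. Condition on what it knows after $y_j$, which includes $v_{j+1}$. By Bayes' formula the $\zeta_i$ are then independent, with the law of $\zeta$ given $\sigma_0=\sigma_i(0)$ and $Y_{\gamma_j}=Y_{j,i}$. Let $\hat\zeta$ be the vector of their conditional means. With exponentially small failure probability, for all $j$ with $\gamma_j\le\gamma'$,
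\begin{equation}\label{e:post}
|\Pi'_{j+1}(\zeta-\hat\zeta)|\le\delta\sqrt N,\qquad|(1+\gamma_j)\hat\zeta-Y_j|\le\bigl(\sqrt{\Psi(\gamma_j)}+\delta\bigr)\sqrt N .
\end{equation}
The first bound is Hoeffding's inequality on a net of a sphere of dimension $o(N)$. For the second, concatenate Brownian increments to write $Z_j=\beta(\gamma_j)$, where $\beta$ is a Brownian motion in $\R^{I_0}$ independent of $(\zeta,\sigma(0))$. Apply Cram\'er's bound on a fixed fine grid of $[0,\gamma']$. Between grid points use the maximal inequality and the fact that $\varphi_\gamma(s,y)$ is Lipschitz in $(\gamma,y)$.

We show by induction that $\gamma_j\le\gamma'$. The vectors $\one$ and $\Xi_i$, $i\notin I$, form on $\bar P$ a matrix with independent isotropic rows, bounded entries and $o(N)$ columns. Its singular values exceed $\sqrt p/2$, except with exponentially small probability. So $\gamma_0\le C\nu'/N$.

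For a listed pair and $l\ge1$,
\[
\sum_{k\le l}m_k\ip{u_k}{w_l}=\ip{\zeta}{v_l}+\sum_{i\in S}\zeta_i\tilde v_{l,i}.
\]
The squares of the last terms sum to $o(N)$. Insert (\ref{e:tri}). For $l\le j+1$ we may replace $\ip{Z_{l-1}}{v_l}$ by $\ip{Z_j}{v_l}$; by (\ref{e:good}), the vector of differences has length at most $\delta\sqrt{\gamma_jN}$. If $\gamma_j\le\gamma'$, we obtain
\[
(1-C\delta)\sqrt{p(\gamma_{j+1}-\gamma_0)}\le|\Pi'_{j+1}(\zeta-Z_j)|+C\delta\sqrt N\le\bigl(\sqrt{\Psi(\gamma')}+C\delta\bigr)\sqrt N .
\]
The last step uses $\zeta-Z_j=(1+\gamma_j)\zeta-Y_j$ and (\ref{e:post}). Since $\Psi(\gamma')<\alpha\gamma'$, this gives $\gamma_{j+1}\le\gamma'$ for small $\delta$. The choice of $\delta$ does not depend on $j$, so errors do not accumulate.

At the end of the run every $\sigma(t)$ is known to the network. By Hoeffding's inequality, $Nd(t)$ is at least the sum over $I_0$ of the minimal conditional losses, minus $\delta N$. By the same Brownian argument this sum is at least $(d_*(\gamma_\nu)-\delta)N$. Both statements fail with exponentially small probability. Thus $d(t)\ge d_*(\gamma')-2\delta$ for all $t\le T$, which is false for a listed pair if $\delta<\varepsilon/4$. Propositions \ref{p:cmp} and \ref{p:spr} complete the proof. \qed

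\subsection{A local rule that attains the bound}

We prove Theorem \ref{t:ret}(b). With $\bar\gamma_t$ from (\ref{e:rec}), put $\omega_t=\Psi(\bar\gamma_t)/(1+\bar\gamma_t)$. Start from $Y_0=x_{-1}=0$ and iterate
\begin{equation}\label{e:amp}
x_t=\varphi_{\bar\gamma_t}(\sigma(0),Y_t),\qquad\alpha Y_{t+1}=Jx_t+\omega_t(Y_t+x_{t-1}).
\end{equation}
The derivative of the conditional mean in $y$ is the conditional variance. So (\ref{e:psi}) gives $\E\,\partial_y\varphi_{\bar\gamma_t}=-\omega_t$ and $\E\,\zeta\varphi_{\bar\gamma_t}=\omega_t$.

Let $\Xi'$ be $\Xi$ without its first column. Starting from $Z_0=0$ and $r_{-1}=0$, consider
\[
\tilde x_t=\varphi_{\bar\gamma_t}(\sigma(0),\bar\gamma_t\zeta+Z_t),\qquad r_t=\frac{\Xi'^T\tilde x_t}{\sqrt p}+\frac{\omega_t}{\alpha}r_{t-1},\qquad Z_{t+1}=\frac{\Xi'r_t}{\sqrt p}-\tilde x_t .
\]
This is a rectangular message passing iteration with Lipschitz functions and its Onsager terms. The state evolution theorem says that, for fixed $t$, the empirical law of $(\zeta_i,\sigma_i(0),Z_{t+1,i})$ converges in probability, with its second moments. In the limit the last variable is an independent centred Gaussian of variance $\E\tilde x_t^2/\alpha=\bar\gamma_{t+1}$. This is \cite[Theorem 2]{BM} for Gaussian entries. It holds for independent bounded entries of the same mean and variance by \cite{WZF} or \cite[Theorem 2.2]{Han}.

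We have $\|J+\alpha-(\zeta\zeta^T+\Xi'\Xi'^T)/N\|\to0$ and $\omega_t+\omega_t\bar\gamma_t=\alpha\bar\gamma_{t+1}$. By induction, $|Y_t-\bar\gamma_t\zeta-Z_t|=o(\sqrt N)$.

To run (\ref{e:amp}) with admissible inputs, clip $x_t$ to $[-M,M]$ and approximate it by $M\sum_{l\le k}2^{-l}\sigma^{(l)}$ with $\sigma^{(l)}\in\{\pm1\}^N$. Then present these $k$ configurations in turn. Since $\|J\|\le C$ with probability tending to one and the iteration is Lipschitz, large fixed $M$ and $k$ make the error as small as we wish. Finally each neuron takes the state nearest to its conditional mean of $\xi$. This is a step function of $Y_{t,i}$, whose limit law has a density. The Hamming distance is therefore as close as we wish to $d_*(\bar\gamma_t)$, which tends to $d_*(\gamma_-)$. \qed

\section{Fixed points and two-cycles}\label{s:fix}

\subsection{The local field after many steps}

Except with exponentially small probability, $\|\Xi\|\le C\sqrt N$ and $\max_i||\Xi_i|^2/N-\alpha|\le\delta$. We include these bounds, and the spreading of $R^{(\nu)}$, in the event $\cal E$. Consider a listed record under $\PP^*_{\mathfrak a}$, and let $\sigma=\sigma(t)$ and $h=h(t)$. Let $E$ be the span of $\zeta$, the columns of the noise matrix $(z_i')_i$, and the normalized patterns in $P_2\cup(P_0\setminus\bar P)$. This space has dimension $o(N)$ and is fixed before the run.

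The combination of probes that represents $\Xi^T\sigma$ equals $\sum_l\ip{\sigma}{v_l}w_l$ on $\bar P$, up to a vector of length $o(N)$ from the sites outside $I$. Write it as $NUa$. By (\ref{e:good}) and (\ref{e:tri}),
\begin{equation}\label{e:a}
a=\frac{\sqrt p}{N}V^T\sigma+r+O(\delta),\qquad r=\frac{G^T\sigma}{N}.
\end{equation}
By (\ref{e:field}), $h$ is the sum of $WUa-\alpha\sigma$, a vector $h_E\in E$, and an error $O(\delta\sqrt N)$. The rounding contributes $o(1)$ per site to this error, since $|\Xi^T\sigma|\le CN$. Using (\ref{e:tri}) and $VV^T\sigma=\sigma$, we find
\begin{equation}\label{e:dec}
h=h_E+Ga+\sqrt p\,Vr+O(\delta\sqrt N).
\end{equation}
The three terms play the roles of the signal, the Gaussian noise and the feedback term of \cite{BJS}. Each has length at most $C\sqrt N$.

\subsection{Absence of a gap}

We prove Theorem \ref{t:gap}. Only the feedback term in (\ref{e:dec}) can open a gap. We show, going backwards in time, that a gap would force this term to be small.

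Let $\cal E$ also require that the conclusion fails for some $\sigma=\sigma(t)$ and $\sigma'=\sigma(t')$. Let $r,r'$ be their vectors in (\ref{e:a}), and put
\[
\varrho_j=\max\bigl(|(r_l)_{l>j}|,\ |(r'_l)_{l>j}|\bigr),\qquad-\nu'\le j\le\nu .
\]
Thus $\varrho_\nu=0$. We shall choose a small constant $\varrho$ and take $\eta=\delta=\varrho^2$. The constants $C,C'$ below do not depend on $\varrho$.

Suppose $\varrho_{j+1}\le\varrho$. Let $E_j$ be spanned by $E$, the $g_l$ with $l\le j$ and the $v_l$ with $l\le j+1$. It is determined by the past of $g_{j+1}$. By (\ref{e:dec}),
\begin{equation}\label{e:split}
|h-x-y|\le C\varrho\sqrt N,\qquad x\in E_j,\quad|x|\le C\sqrt N,\quad y=\sum_{l>j}a_lg_l .
\end{equation}
We may take $x$ and $a$ from nets of size $e^{o(N)}$ determined by that past. For fixed net points, the $y_i$ are conditionally independent centred Gaussians with a common variance $s^2\le C$. A union bound lets us use any estimate for them that fails with exponentially small probability.

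Let $\pi_i$ be the probability that $x_i+y_i$ is within $\Delta/2$ of a threshold. A standard Gaussian $Z$ satisfies $\PP(Z\ge u+u')\le e^{-u'^2/2}\PP(Z\ge u)$ for $u,u'\ge0$. So a displacement $y_i$ that crosses a threshold ends within $\Delta/2$ of it with conditional probability at least $1/C$. Hence
\begin{equation}\label{e:cross}
\PP\bigl(\gb(x_i+y_i)\ne\gb(x_i)\bigr)\le C\pi_i .
\end{equation}
By (\ref{e:split}) and firmness, at all but $C\varrho^2N$ sites the number $x_i+y_i$ is further than $\Delta/2$ from the thresholds and $\gb(x_i+y_i)=\sigma'_i$. Hoeffding's inequality gives
\begin{equation}\label{e:pi}
\sum_i\pi_i\le C\varrho^2N .
\end{equation}
By (\ref{e:cross}) and Hoeffding's inequality again, $\sigma'$ differs from $\gb(x)$ at no more than $\epsilon N$ sites, where $\epsilon=C'\varrho^2$.

The vector $\gb(x)$ is determined by the past. Outside an exponentially unlikely event we therefore have
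\[
\sum_{l>j}\ip{g_l}{\gb(x)}^2\le\delta^2N^2,\qquad\max_{|u|=1}\sum_i\bigl(|(Gu)_i|-\epsilon^{-1/4}\bigr)_+\le4\epsilon^{3/4}N .
\]
The second bound follows from $\E(|Z|-\epsilon^{-1/4})_+\le3\epsilon^{3/4}$, Gaussian concentration and a net. It implies $|G^T(\sigma'-\gb(x))|\le10\epsilon^{3/4}N$. Consequently, for small $\varrho$,
\[
|(r'_l)_{l>j}|\le\varrho^2+10(C'\varrho^2)^{3/4}\le\varrho .
\]
The same argument applies with $\sigma$ and $\sigma'$ exchanged. Thus $\varrho_j\le\varrho$, and by induction this holds down to $j=-\nu'$.

At $j=-\nu'$ the vector $y$ contains all the $g_l$. By (\ref{e:a}), $s\ge\sqrt{\alpha a_0}-C\varrho\ge\sqrt{\alpha a_0}/2$. Moreover $|x_i|\le C$ at half of the sites. So $\sum_i\pi_i\ge c'N$, with $c'>0$ independent of $\varrho$. For small $\varrho$ this contradicts (\ref{e:pi}). Listed records thus have exponentially small probability, and Propositions \ref{p:cmp} and \ref{p:spr} give the theorem. \qed

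\subsection{The Maxwell construction}

Consider a solution of the fixed-point equations of \cite{BJS} with positive activity and susceptibility $0<\chi<1$. Put $\kappa=\alpha\chi/(1-\chi)$. Its stationary law is that of $(\sigma,\tilde h+\kappa\sigma)$. Here $\tilde h$ is Gaussian given $\xi$, and $\sigma$ maximizes $\tilde hs-(b-\kappa/2)s^2$ over $s\in{\cal S}$.

\begin{corollary}
Fix $b,\Delta,a_0>0$ and such a solution. There are $c,C>0$ such that, for large $N$, each of the following holds with probability at least $1-e^{-cN}$.

(a) Under any given rule, for all $t\le N^{c_0}$, the empirical law of $(\sigma_i(t),h_i(t))$ is at L\'evy--Prokhorov distance at least $c$ from the stationary law.

(b) Under the standard rule, for all but at most $C$ of the times $t\le N^{c_0}-1$ with $a(t)\ge a_0$, at least $cN$ sites have $h_i(t)$ or $h_i(t+1)$ within $\Delta$ of a threshold.
\end{corollary}

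\begin{proof}
(a) In the stationary law, $h=\tilde h+\kappa\sigma$ satisfies
\[
(h\sigma-b\sigma^2)-(hs-bs^2)\ge\frac\kappa2(\sigma-s)^2\ge\frac{\kappa|\sigma-s|}{Q-1}\qquad(s\in{\cal S}).
\]
So $\sigma$ is $\Delta'$-firm in $h$ for every $\Delta'<\kappa/(Q-1)$. Apply Theorem \ref{t:gap} with $t'=t$.

(b) Apply Theorem \ref{t:gap} with $t'=t+1$. Each of the $\eta N$ sites has a field within $\Delta$ of a threshold, or else has $\sigma_i(t+2)\ne\sigma_i(t)$. Up to sign and normalization, the Lyapunov function of \cite{BJS} is $\ip{\sigma(t+1)}{J\sigma(t)}-b|\sigma(t+1)|^2-b|\sigma(t)|^2$. Its increment is
\[
\sum_i\bigl[h_i(t+1)s-bs^2\bigr]_{s=\sigma_i(t)}^{s=\sigma_i(t+2)} .
\]
All terms are non-negative, and a site of the second kind contributes at least $2\Delta/(Q-1)$. The function is bounded by $CN$ when $\|J\|\le C$. So only a bounded number of times can have $\eta N/2$ sites of the second kind.
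\end{proof}

\section{Concluding remarks}\label{s:con}

We have compared the $Q$-Ising network, with its discrete patterns and exact fields, to a Gaussian network for $N^{c_0}$ steps of an arbitrary rule. Under the assumptions of Section \ref{s:mod}, and outside a countable set of loads, the best retrieval possible in this time is achieved to any accuracy in a bounded number of steps. The gap predicted by the Maxwell construction does not form in this time.

The exponent $c_0$ is very small and we have not optimized it. We prove nothing about later times. In particular, the final attractor of a finite network is covered only if it is reached within $N^{c_0}$ steps. We also do not claim that the standard rule attains the bound of Theorem \ref{t:ret}.

For arbitrary rules some restriction on the time is necessary. Take $Q=2$ and $\alpha<1$. Then $N+1$ inputs reveal $J$, and with it the span of the patterns. With probability tending to one, this span contains no $\pm1$ vectors other than the patterns and their negatives \cite{Od}, so the cue identifies $\xi^1$. On the other hand $\alpha_c\to0$ as the cue weakens, since $\Psi(\gamma)=O(\gamma^2)$ without a cue. It is natural to ask whether the theorems remain true for $N^{1-o(1)}$ steps.

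\end{document}
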